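# The Limits of Dimensionality Reduction for Point Feature SLAM with Non-Spherical Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

For spherical covariance matrices, Wang et al. (2015) reduced $m$-step 2D point feature SLAM to a function of $m$ angles whose size does not depend on the number $n$ of features. This paper determines how much of that gain survives, in the worst case, when the covariances have condition number up to $\kappa$.

Without orientation odometry, the spherical problem has at most $4^m$ nondegenerate local minima. For fixed $m$ it can be solved exactly in polynomial time, with an exponent independent of $m$. For every $\kappa>1$ we construct problems with $(n/4m)^m$ such minima, which is the largest possible order in $n$. Under the Exponential Time Hypothesis (ETH), exact solution for any $\kappa>1$ needs an exponent linear in $m$.

The main result is a sharp threshold for approximation. Replacing the covariances by spherical ones loses a factor $\Theta(\kappa)$ in the objective. For each fixed $m$ we give an algorithm with factor $O(\sqrt\kappa)$. Its running time is polynomial in $\kappa$ and the input length, with an exponent independent of $m$. Under ETH, no such family of algorithms has factor $O(\kappa^{1/2-\delta})$ for any $\delta>0$. The constants depend on $m$, and the hard instances have large residuals.

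*Key words:* Multiple-step SLAM; non-spherical covariance; dimensionality reduction; lower bounds.

## 1 Introduction

Point feature SLAM is a least squares problem in $m$ robot poses and $n$ feature positions, and it is linear once the orientations are fixed. Wang, Huang, Khosoussi, Frese, Dissanayake & Liu (2015) showed that, for spherical covariances, eliminating the positions leaves

$$\text{const}-2\sum_{i<j}b_{ij}\cos(\phi_j-\phi_i-\phi_{ij0})\tag{1}$$

plus the orientation odometry terms. The features enter only through $O(m^2)$ coefficients, so the nonconvex search is no larger for a million features than for ten. Those authors used (1) to solve two-step SLAM globally when orientation odometry is absent. They noted that non-spherical covariances give a more complicated function of the angles, approximated such covariances by spherical ones, and left the extension for future work.

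Later work has kept this division. Khosoussi, Huang & Dissanayake (2016) used the elimination in a local solver for general covariances. Holmes & Barfoot (2023) certified global optimality in time linear in $n$ for isotropic noise. Holmes, Dümbgen & Barfoot (2024) showed that the standard relaxation does not carry over to matrix weights, and that a substitute relaxation needs redundant constraints to be tight.

Some negative results are also known. Kong, Zhao, Zhao & Huang (2020) found spurious minima caused by the wrapped orientation term. Minimizing general functions of the form (1) is NP-hard when $m$ grows (Zhang & Huang 2006). To our knowledge, no earlier result bounds the cost of non-sphericity for all algorithms, or improves on the worst-case factor $\kappa$ of the spherical approximation in time whose exponent is independent of $m$.

We prove three results, where $\kappa$ bounds the condition numbers of the covariances.

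1. Without orientation odometry, for fixed $m$ and any $\kappa>1$, the largest number of nondegenerate local minima is $\Theta(n^m)$. For $\kappa=1$ it is at most $4^m$ (Theorem 1).
2. Under ETH, for any $\kappa>1$ and large $m$, exact solution needs time $L^{\Omega(m)}$ on inputs of length $L$ (Theorem 2).
3. For fixed $m$ and $0\le\delta\le1/2$, the factor $O(\kappa^{1/2-\delta})$ can be reached in time $O(\kappa^{\delta m}(\kappa L)^{O(1)})$ (Theorem 4). Under ETH, for $\delta>0$ and large $m$, the exponent $\delta m$ is optimal up to an absolute constant factor (Theorem 3).

Section 2 fixes the model. Section 3 describes the reduced objective and counts its minima. Section 4 proves the lower bounds, and Section 5 gives the matching algorithm. Section 6 contains examples, and Section 7 concludes.

**Notations:** $R(\phi)$ is the planar rotation matrix, $\|v\|_C^2=v^TCv$, and $\mathrm{wrap}$ takes values in $(-\pi,\pi]$. The letter $e$ denotes one of the $M=m(m+1)/2$ pairs $(i,j)$ with $0\le i<j\le m$, and $\theta_e=\mathrm{wrap}(\phi_j-\phi_i)$. Constants hidden in $O(\cdot)$ may depend on $m$ and on quantities declared fixed. Constants hidden in exponents are absolute.

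## 2 Problem Formulation

Pose $i$ has position $t_i$ and orientation $\phi_i$, with $t_0=0$ and $\phi_0=0$. Feature $k$ has position $x_k$ and is observed from a nonempty set $V_k$ of poses. The objective is

$$
\begin{aligned}
F={}&\sum_{k=1}^n\sum_{i\in V_k}\|z_{ik}-R(\phi_i)^T(x_k-t_i)\|^2_{P_{ik}^{-1}}
+\sum_{i=1}^m\|o_i-R(\phi_{i-1})^T(t_i-t_{i-1})\|^2_{P_i^{-1}}\\
&+\sum_{i=1}^m\omega_i\,\mathrm{wrap}(\psi_i-\phi_i+\phi_{i-1})^2 .
\end{aligned}\tag{2}
$$

Here $z_{ik}$ are the observations, $(o_i,\psi_i)$ is the odometry, $P_{ik}$ and $P_i$ are positive definite, and $\omega_i\ge0$. We write $\omega=0$ when orientation odometry is not used.

The *reduced objective* $f(\phi)$ is the minimum of $F$ over all positions, which is found by linear least squares. We put $F^*=\min f$.

**Definition 1.** A *$\kappa$-instance* is a problem (2) in which every $P_{ik}$ and $P_i$ has condition number at most $\kappa$. An algorithm has *factor* $\alpha$ if it returns orientations with $f(\phi)\le\alpha F^*$.

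Thus $\kappa=1$ is the spherical case. In statements about running time the data are rational, each $\psi_i$ is given by its rational cosine and sine, and $L$ is the total bit length. Output angles are given by algebraic cosines and sines.

We use three known results. ETH asserts that, for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\varepsilon v})$.

**Fact 1** (Chen, Huang, Kanj & Xia 2006). *Under ETH there is $\varepsilon_0>0$ such that, for every sufficiently large fixed $m$, no algorithm decides in time $O(N^{\varepsilon_0m})$ whether an $N$-vertex graph has an $m$-clique.*

This fixed-$m$ form follows from the usual reduction. Under ETH, 3-colouring a $v$-vertex graph needs time $2^{\Omega(v)}$ (Impagliazzo, Paturi & Zane 2001). Splitting the vertices into $m$ groups and listing the colourings of each gives a clique instance with $N\le m3^{\lceil v/m\rceil}$.

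**Fact 2** (Basu, Pollack & Roy 2006). *Fix a first-order formula over the reals with rational coefficients and free variables $(\xi,y)$. Given a rational $\xi$ of bit length $L$, one can decide whether some $y$ satisfies it, and compute such a $y$, in time $CL^{O(1)}$. The coordinates of $y$ are algebraic, of degree at most $C$ and bit length at most $CL$. Only $C$ depends on the formula.*

**Fact 3** (Yomdin–Gromov parametrization in families; Pila & Wilkie 2006, Section 5). *Let $A_\xi\subseteq[0,1]^s$ be a semialgebraic family of nonempty sets, and let $r\ge1$. There are an integer $J$ and $J$ semialgebraic families of $C^r$ maps $(0,1)^s\to A_\xi$ whose images cover $A_\xi$ for every $\xi$, and whose partial derivatives up to order $r$ are bounded by $J$.*

If the family is defined over $\mathbb Q$, the maps can be too, by transfer to the real algebraic numbers.

**Remark 1.** For $\kappa=1$ and $\omega=0$, the function (1) is a quadratic polynomial in the cosines and sines, with rational coefficients computable in polynomial time. By Fact 2 it can be minimized exactly in time $C_mL^{O(1)}$. This is the property whose extension to $\kappa>1$ we study.

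## 3 The Reduced Objective when Covariance Matrices are Non-Spherical

### 3.1 Eliminating the features

Let $\tilde F$ be $F$ with each $\mathrm{wrap}(\cdot)^2$ replaced by $2-2\cos(\cdot)$. Then

$$(4/\pi^2)F\le\tilde F\le F,\tag{3}$$

and $\tilde F=F$ if $\omega=0$. Let $Y\subset\mathbb R^{4m}$ be the set of vectors $y=(\cos\phi_i,\sin\phi_i,t_i)_{i=1}^m$. Let $g(y)$ be the minimum of $\tilde F$ over the features.

**Lemma 1.** *For a $\kappa$-instance, $g=\sum_{k=0}^nU_k/D_k$, where $U_k$ and $D_k$ are polynomials in $y$ of degree at most 8. For rational data their coefficients are rational and computable in polynomial time. On $Y$ we have $U_k\ge0$ and*

$$D_k=a_k\Big(1+\sum_ec_{ke}\sin^2(\theta_e-\beta_{ke})\Big),\qquad a_k>0,\quad0\le c_{ke}\le\kappa.\tag{4}$$

**Proof.** Let $U_0$ be the odometry part of $\tilde F$, and let $D_0=1$. For a feature $k$ and $i\in V_k$, put

$$W_i=R(\phi_i)P_{ik}^{-1}R(\phi_i)^T,\qquad q_i=t_i+R(\phi_i)z_{ik}.$$

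With $W=\sum W_i$ and $v=\sum W_iq_i$, the minimum cost of the feature is $\sum q_i^TW_iq_i-v^TW^{-1}v\ge0$. Multiplying it by $D_k=\det W$ gives a polynomial $U_k$ of degree at most 8.

Write $W_i=\lambda_iI+\mu_iw_iw_i^T$. Here $0\le\mu_i\le\kappa\lambda_i$, and $w_i$ is a unit vector whose angle is $\phi_i$ plus a constant. Put $\lambda=\sum\lambda_i$ and $\mu=\sum\mu_i$. The Cauchy–Binet formula gives

$$\det W=\lambda(\lambda+\mu)+\sum_{i<j}\mu_i\mu_j\sin^2\angle(w_i,w_j).$$

Since $\mu_i\mu_j/(\lambda(\lambda+\mu))\le\mu_i/\lambda\le\kappa$, this is (4). ∎

### 3.2 A block of eight features

For $\kappa>1$ define

$$\gamma=\frac{\kappa-1}{2\sqrt\kappa},\qquad\rho=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad K(\theta)=\frac1{1+\gamma^2\sin^2\theta}.$$

Because $\gamma^2=4\rho/(1-\rho)^2$, the function $K$ is a multiple of the Poisson kernel:

$$K(\theta)=\bar K\sum_{k\in\mathbb Z}\rho^{|k|}\exp(2\mathrm ik\theta),\qquad\bar K=\frac{1-\rho}{1+\rho}.\tag{5}$$

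**Definition 2.** Let $e=(i,j)$, $\beta\in\mathbb R$ and $w>0$. The *block* $(e,\beta,w)$ consists of eight features seen only from poses $i$ and $j$. Their pairs of observations are $(\pm v,\pm v)$, with independent signs, for $v=(1,0)^T$ and $v=(0,1)^T$. The covariance is $\sigma P$ at pose $i$ and $\sigma R(\beta)^TPR(\beta)$ at pose $j$, where

$$P=\mathrm{diag}(\kappa,1),\qquad\sigma=\frac{4(\kappa+1)}{\kappa w}.$$

A *block instance* is a collection of blocks with odometry $o_i=0$, $P_i=I$ and $\omega=0$.

**Lemma 2.** *A block instance is a $\kappa$-instance, and*

$$f(\phi)=\sum_{\text{blocks }(e,\beta,w)}wK(\theta_e-\beta).$$

**Proof.** Eliminating a feature with observations $(z,z')$ leaves the cost

$$\|t_i-t_j+R(\phi_i)z-R(\phi_j)z'\|^2_{\Sigma^{-1}},$$

where

$$\Sigma=\sigma R(\phi_i)PR(\phi_i)^T+\sigma R(\phi_j-\beta)PR(\phi_j-\beta)^T.$$

In the sum over a block the signs cancel all cross terms, leaving $8\|t_i-t_j\|^2_{\Sigma^{-1}}+8\operatorname{tr}\Sigma^{-1}$. We have

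$$\operatorname{tr}\Sigma=2\sigma(\kappa+1),\qquad\det\Sigma=\sigma^2\big(4\kappa+(\kappa-1)^2\sin^2(\theta_e-\beta)\big).$$

Hence $8\operatorname{tr}\Sigma^{-1}=8\operatorname{tr}\Sigma/\det\Sigma=wK(\theta_e-\beta)$. All other terms, including odometry, are nonnegative and vanish when every $t_i$ is zero. ∎

### 3.3 The number of local minima

A critical point is *nondegenerate* if its Hessian is nonsingular.

**Theorem 1.** *Let $\omega=0$ and $n\ge1$.*

*(i) If $\kappa=1$, then $f$ has at most $4^m$ nondegenerate critical points.*

*(ii) For arbitrary covariances, it has at most $C_mn^m$.*

*(iii) For every $\kappa>1$ and every multiple $n$ of $8m$, some $\kappa$-instance with $n$ features has $(n/4m)^m$ nondegenerate local minima.*

**Proof.** (i) By (1), the critical points solve $m$ quadratic equations in the cosines and sines, together with $m$ circle equations. Nondegenerate critical points are nonsingular solutions. Bézout's theorem bounds their number by $4^m$.

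(ii) By Lemma 1, $g\prod_kD_k$ is quadratic in $(t_1,\dots,t_m)$, and its coefficients are trigonometric polynomials of degree $O(n)$. Its quadratic part is positive definite because of the odometry. By Cramer's rule, $f$ is a ratio of trigonometric polynomials of degree $O(n)$ with positive denominator. Bézout's theorem now applies to $m$ equations of degree $O(n)$ and the $m$ circle equations.

(iii) Let $d=n/8m$. Take the blocks $((0,j),\pi l/d,1)$ for $1\le j\le m$ and $0\le l<d$. By Lemma 2 and (5),

$$f(\phi)=\sum_{j=1}^m\frac{d\bar K(1-\rho^{2d})}{1-2\rho^d\cos(2d\phi_j)+\rho^{2d}}.$$

Each summand has $2d$ nondegenerate minima, so $f$ has $(2d)^m$. ∎

## 4 Non-Spherical $m$-Step SLAM is as Hard as Finding an $m$-Clique

### 4.1 Encoding a graph in the orientations

We use the standard device of labelling vertices by integers with distinct differences (a Sidon set). Take a graph on $\{1,\dots,N\}$ with at least one edge, and put

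$$s_v=2Nv^2+v,\qquad G=6N^3.$$

For $e=(i,j)$, define the set of allowed angles by

$$\Theta_e=\begin{cases}\{\pi s_v/G:1\le v\le N\}+\pi\mathbb Z,&i=0,\\[2pt]\{\pi(s_a-s_b)/G:a,b\text{ adjacent}\}+\pi\mathbb Z,&i\ge1.\end{cases}$$

Call $\phi$ *allowed* if $\theta_e\in\Theta_e$ for all $e$. Call it *nearly allowed* if $\operatorname{dist}(\theta_e,\Theta_e)\le\pi/4G$ for all $e$.

**Lemma 3.** *If the graph has an $m$-clique, some $\phi$ is allowed. If $\phi$ is nearly allowed, then rounding the numbers $G\phi_j/\pi$ modulo $G$ gives the labels of an $m$-clique.*

**Proof.** For a clique $v_1,\dots,v_m$, take $\phi_j=\pi s_{v_j}/G$.

Conversely, if $\phi$ is nearly allowed, each $G\phi_j/\pi$ is within $1/4$ of some $s_{v_j}$ modulo $G$. For $1\le i<j$ there are then adjacent $a,b$ such that the integer

$$(s_{v_j}-s_{v_i})-(s_a-s_b)$$

is within $3/4$ of a multiple of $G$. Its absolute value is below $G$, so it is zero. Reducing modulo $2N$ gives $v_j-v_i=a-b\ne0$, and then $v_j^2-v_i^2=a^2-b^2$. Hence $(v_j,v_i)=(a,b)$. ∎

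For the rest of this section, $c_0=\varepsilon_0/7$, with $\varepsilon_0$ from Fact 1.

### 4.2 Exact solution with nearly spherical covariances

**Theorem 2.** *Assume ETH and fix $\kappa>1$. For every sufficiently large fixed $m$, no algorithm running in time $O(L^{c_0m})$ finds $\phi$ with $f(\phi)\le F^*+1/2$ on all $m$-step $\kappa$-instances with $\omega=0$.*

**Proof.** By decreasing $\kappa$ we may assume that it is rational. Every Fourier coefficient in (5) is nonzero, so the smoothing by $K$ can be inverted on trigonometric polynomials in $2\theta$. We apply this to

$$H_e(\theta)=\prod_{\vartheta\in\Theta_e\cap[0,\pi)}4G^2\sin^2(\theta-\vartheta)=\sum_{|k|\le G}h_{ek}\exp(2\mathrm ik\theta).$$

This function is nonnegative and vanishes on $\Theta_e$. It is at least 1 at distance $\pi/4G$ or more from $\Theta_e$. Its coefficients satisfy $|h_{ek}|\le\max H_e\le(2G)^{2G}$.

Choose an integer $\Lambda\ge1+(2G+1)(2G)^{2G}\rho^{-G}$ with $\log\Lambda=O(G\log G)$. The real function

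$$Q_e(\beta)=\Lambda+\sum_{|k|\le G}h_{ek}\rho^{-|k|}\exp(2\mathrm ik\beta)$$

takes values in $[1,2\Lambda]$. For an integer $d>2G$, take the blocks $(e,\beta_l,w_{el})$ for all $e$ and $0\le l<d$, where

$$\beta_l=\pi l/d,\qquad w_{el}=Q_e(\beta_l)/(d\bar K).$$

By (5),

$$\sum_lw_{el}K(\theta-\beta_l)=\sum_{k\in\mathbb Z}\rho^{|k|}\exp(2\mathrm ik\theta)\cdot\frac1d\sum_lQ_e(\beta_l)\exp(-2\mathrm ik\beta_l).$$

For $|k|<d-G$, the inner average is exactly the $k$-th coefficient of $Q_e$. For all other $k$ it has modulus at most $2\Lambda$. The sum therefore differs from $\Lambda+H_e(\theta)$ by at most $4\Lambda\rho^{d-G}/(1-\rho)$. Some $d=O(G\log G)$ makes this at most $1/20M$.

Now round each $w_{el}$ to a positive rational, and each $\beta_l$ to an angle with rational cosine and sine. Since $K$ is Lipschitz and $w_{el}\le2\Lambda/\bar K$, keeping $O(G\log G)$ bits adds an error of at most $1/20M$ per pair. The resulting instance has $L=O(N^7)$ and is built in time $O(N^{O(1)})$. By Lemma 2,

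$$\Big|f(\phi)-M\Lambda-\sum_eH_e(\theta_e)\Big|\le\frac1{10}.$$

If the graph has an $m$-clique, then $F^*\le M\Lambda+1/10$. Any $\phi$ with $f(\phi)\le F^*+1/2$ then has $\sum_eH_e(\theta_e)\le7/10$, so it is nearly allowed. Rounding the output and testing for a clique thus decides the clique problem. For large $m$ the total time is $O(N^{\varepsilon_0m})$, contrary to Fact 1. ∎

### 4.3 Approximate solution with elongated covariances

The gap in Theorem 2 is tiny compared with $F^*$. For large $\kappa$, however, $K$ is a narrow peak. Covering the forbidden angles with such peaks gives a multiplicative gap.

**Theorem 3.** *Assume ETH, and fix $\delta\in(0,1/2]$ and $b\ge0$. For every sufficiently large fixed $m$, no algorithm has factor $O(\kappa^{1/2-\delta})$ and running time $O(\kappa^{c_0\delta m}(\kappa L)^b)$ on $m$-step $\kappa$-instances for all $\kappa$. This holds even if $\omega=0$ and every feature is observed exactly twice.*

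**Proof.** Let $N\ge48$, $d=N^{\lceil2/\delta\rceil}$ and $\kappa=d^2$. Then

$$d\ge8G,\qquad d/3\le\gamma\le d/2,\qquad d^{2\delta}\ge N^4,\qquad\kappa^\delta\le N^6.$$

For $0\le l<d$, choose $\beta_l$ within $\pi/4d$ of $\pi l/d$, with rational cosine and sine of $O(\log d)$ bits. Include the block $(e,\beta_l,1)$ exactly when

$$\operatorname{dist}(\pi l/d,\Theta_e)\ge\pi/8G.$$

The instance has $L=O(d\log d)$. All distances below are taken modulo $\pi$.

*Suppose that $\phi$ is not nearly allowed.* Then some $\theta_e$ is more than $\pi/4G$ from $\Theta_e$. The nearest point $\pi l/d$ is within $\pi/2d\le\pi/16G$ of $\theta_e$, so its block is included. Since $\beta_l$ is within $3\pi/4d$ of $\theta_e$,

$$f(\phi)\ge K(\theta_e-\beta_l)\ge\frac1{1+(3\pi/8)^2}>\frac13.\tag{6}$$

*Suppose that $\phi$ is allowed.* For each $e$, the included angles $\beta_l$ are at distance at least $x=\pi/16G$ from $\theta_e$. They are at least $h=\pi/2d\le x$ apart from one another. Also $K(\theta)\le\pi^2/(4\gamma^2\theta^2)$ for $0<|\theta|\le\pi/2$. Summing on both sides of $\theta_e$, the pair $e$ contributes at most

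$$\frac{\pi^2}{2\gamma^2}\sum_{j\ge0}\frac1{(x+jh)^2}\le\frac{\pi^2}{\gamma^2xh}=\frac{32Gd}{\gamma^2}\le\frac{288G}d.$$

So $F^*\le288MG/d$ whenever the graph has an $m$-clique. An algorithm with factor $O(d^{1-2\delta})$ then returns $\phi$ with

$$f(\phi)=O(N^3/d^{2\delta})=O(1/N).$$

By (6), this $\phi$ is nearly allowed once $N$ is large, and Lemma 3 recovers a clique. The total time, including the construction, is $O(N^{6c_0m+O((b+1)/\delta)})$. For large $m$ this is $O(N^{\varepsilon_0m})$, contrary to Fact 1. ∎

**Remark 2.** Both lower bounds also hold when orientation odometry is present. Setting every $\omega_i=1/(100md)$ raises $f$ by less than $1/10d$, which both proofs tolerate.

## 5 An Algorithm with Factor $O(\sqrt\kappa)$

**Theorem 4.** *There is an absolute constant $b$ with the following property. For every $m$ there are a constant $C_m$ and an algorithm which, given rationals $\kappa\ge1$ and $\alpha\in[1,\sqrt\kappa]$ and an $m$-step $\kappa$-instance, returns $\phi$ with*

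$$f(\phi)\le C_m\,\alpha\,F^*\qquad\text{in time}\qquad C_m(\sqrt\kappa/\alpha)^m(\kappa L)^b.$$

*The weights $\omega_i\ge0$ and the size of the noise are arbitrary.*

The idea is that the weight $1/D_k$ can exceed its minimum by a factor of order $\kappa$, but only by order $\sqrt\kappa$ on average over the angles. We therefore freeze the weights and look for a curve of good solutions along which all relative angles move. If there is no such curve, the good solutions lie in a few thin slabs, and we recurse into those.

### 5.1 Polynomial lower bounds on boxes

Use the coordinates $u_e=\tan(\theta_e/4)\in(-1,1]$. They are semialgebraic functions of $y$, and

$$2|u_e-u'_e|\le|\theta_e-\theta'_e|\le4|u_e-u'_e|.\tag{7}$$

For a closed box $B\subseteq[-1,1]^M$ with side lengths $\ell_e$, let $Y_B=\{y\in Y:u(y)\in B\}$. If $Y_B$ is nonempty, let $E_k$ be the least integer power of 2 that is at least $\sup_{Y_B}D_k$, and put

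$$p_B=\sum_{k=0}^nU_k/E_k.$$

Whatever $n$ is, $p_B$ is a polynomial of degree at most 8 in $4m$ variables. It satisfies $p_B\le g$ on $Y_B$.

**Lemma 4.** *(i) For $y\in Y_B$,*

$$\frac{E_k}{D_k(y)}\le4+64\sum_e\frac{\kappa\ell_e^2}{1+\kappa\sin^2(\theta_e-\beta_{ke})}.\tag{8}$$

*(ii) Let $\nu=\binom{4m+8}8$. For every finite nonempty $X\subset Y$,*

$$\sum_k\max_X\frac{U_k}{E_k}\le\nu\max_Xp_B.$$

**Proof.** (i) For $y'\in Y_B$, (7) gives $\sin^2(\theta'_e-\beta)\le2\sin^2(\theta_e-\beta)+32\ell_e^2$. By (4),

$$E_k\le4D_k(y)+64a_k\sum_ec_{ke}\ell_e^2.$$

Divide by $D_k(y)$, which is at least $a_k(1+c_{ke}\sin^2(\theta_e-\beta_{ke}))$ for each $e$. Then use that $c/(1+c\sin^2\theta)$ increases with $c$, and that $c_{ke}\le\kappa$.

(ii) This is Auerbach's maximal determinant argument. The restrictions to $X$ of polynomials of degree at most 8 form a space of dimension $\nu'\le\nu$. Choose a basis, and choose $y_1,\dots,y_{\nu'}\in X$ that maximize the absolute determinant of its evaluation matrix. By Cramer's rule, every $U$ in the space satisfies $U(y)=\sum_j\lambda_j(y)U(y_j)$ on $X$, with $|\lambda_j(y)|\le1$.

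Since $U_k\ge0$, it follows that $\max_XU_k\le\sum_jU_k(y_j)$. Divide by $E_k$ and sum over $k$. ∎

### 5.2 Few slabs or a transversal curve

A *$T$-slab* of $[0,1]^s$ is a set in which one coordinate is restricted to an interval $[a/T,(a+1)/T]$, with $a\in\{0,\dots,T-1\}$. The next lemma uses Taylor approximation on small cubes, in the manner of Yomdin's (1983) quantitative Sard theorem.

**Lemma 5.** *Let $A_\xi\subseteq[0,1]^s$, $s\ge1$, be a semialgebraic family of nonempty sets defined over $\mathbb Q$. There are an integer $T\ge2$, a constant $c>0$, and finitely many semialgebraic families of $C^1$ curves $\Gamma_\xi:[0,1]\to A_\xi$, defined over $\mathbb Q$, such that for each $\xi$ at least one of the following holds.*

*(a) $A_\xi$ is covered by at most $T^{1/M}$ $T$-slabs.*

*(b) On one of the curves, the derivative of every coordinate has absolute value at least $c$ throughout $[0,1]$.*

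**Proof.** Put $r=(s+1)M+1$. Let $\mathcal P$ be the space of polynomials in $s$ variables, of degree below $r$, that vanish at the centre of the unit cube. Fix a norm on $\mathcal P$.

Let $p_1,\dots,p_s\in\mathcal P$ have norm 1. The product $\prod_j(\nabla p_j(z)\cdot w)$ is a nonzero polynomial in $(z,w)$. Hence there is an affine segment $\lambda:[0,1]\to(0,1)^s$, with rational endpoints, on which no $(p_j\circ\lambda)'$ vanishes. The same segment works for all nearby tuples, with a uniform lower bound. By compactness and scaling, there are a finite list of segments and $c_1>0$ such that every tuple in $\mathcal P^s$ has a listed segment with

$$|(p_j\circ\lambda)'|\ge c_1\|p_j\|\quad\text{on }[0,1],\text{ for all }j.\tag{9}$$

Take the $J$ maps of Fact 3. For an integer $H$ to be chosen, cut the domain of each into $H^s$ equal cubes, keeping the shared faces, and rescale each cube to unit size. This gives $JH^s$ maps $\chi$ whose images cover $A_\xi$. Their derivatives of order $r$ are at most $JH^{-r}$. By Taylor's theorem each coordinate has the form

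$$\chi_j=\text{const}+p_j+\eta_j,\qquad p_j\in\mathcal P,\qquad|\eta_j|,\ \|\nabla\eta_j\|_1\le C_1H^{-r},$$

with $C_1>0$ independent of $H$ and $\xi$. The curves of the lemma are all the compositions $\chi\circ\lambda$.

If some $\chi$ has $\|p_j\|\ge2C_1H^{-r}/c_1$ for every $j$, then (9) gives (b) with $c=C_1H^{-r}$.

Otherwise every $\chi$ has a coordinate that varies by at most $C_2H^{-r}$, with $C_2$ independent of $H$ and $\xi$. Fix $H\ge\max(C_2,2J)$ and $T=H^{r-1}$. Each image then lies in two $T$-slabs. The total number of slabs is at most $2JH^s\le H^{s+1}=T^{1/M}$, which is (a). ∎

### 5.3 The algorithm

Let $Z=\lceil\sqrt\kappa\rceil$. Call a pair $e$ *active* in a box $B$ if $\ell_e>1/Z$. For $\tau>0$, put

$$S(B,\tau)=\{y\in Y_B:p_B(y)\le\tau\}.$$

Let $A(B,\tau)$ be the image of $S(B,\tau)$ under the active coordinates $u_e$, each rescaled from its side of $B$ to $[0,1]$.

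For a given set of active pairs, these images belong to one semialgebraic family that depends only on $m$. Its parameters are $\tau$, the corners of $B$ and the coefficients of $p_B$. Apply Lemma 5 once to each of these finitely many families. Let $T_{\max}$ be the largest $T$ and $c$ the smallest constant obtained. Both depend only on $m$.

**Algorithm 1:**

- **Step 1.** For the full box $B_0=[-1,1]^M$, compute $p^*=\min_Yp_{B_0}$. If $p^*=0$, return a minimizer.
- **Step 2.** Let $q=\lceil Z/\alpha\rceil$, and cut $B_0$ into boxes of side $2/q$. List $O(q^m)$ of them that cover $u(Y)$.
- **Step 3.** For each listed box $B$ and each power of two $\tau\in[p^*,4(1+M\kappa)p^*]$, run the following search.
  - If $Y_B$ or $S(B,\tau)$ is empty, stop.
  - Otherwise, if no pair is active, record one point of $S(B,\tau)$.
  - Otherwise, if $A(B,\tau)$ satisfies (a), repeat the search with the same $\tau$ on each sub-box of $B$ given by a slab of the cover.
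  - Otherwise, for each curve $\Gamma$ and each $a=1,\dots,Z$, record a point of $S(B,\tau)$ whose image is $\Gamma(a/Z)$.
- **Step 4.** Evaluate $g$ within a factor 2 at every recorded point, and return the best.

**Proof of Theorem 4.**

*The list in Step 2.* Take a grid of $O(q^m)$ orientation vectors with spacing at most $1/q$. Identify $-1$ with $1$ in each coordinate $u_e$. By (7), every point of $u(Y)$ is within one cell, in each coordinate, of the image of a grid vector. It therefore suffices to compute these images to within one cell, and to list the at most $5^M$ boxes around each.

*The factor.* Let $y^*$ minimize $g$, and put $g^*=g(y^*)$. By (4),

$$p_{B_0}\le g\le2(1+M\kappa)p_{B_0}\quad\text{on }Y.$$

So Step 1 returns an optimum if $p^*=0$. Otherwise some $\tau$ in Step 3 satisfies $g^*\le\tau<2g^*$. Fix this $\tau$.

Whenever $y^*\in Y_B$, we have $p_B(y^*)\le g^*$ and hence $y^*\in S(B,\tau)$. If the search branches at $B$, then $y^*$ belongs to one of the sub-boxes. The search terminates, as shown below, so it reaches a box $B$ at which points are recorded. All sides of this box satisfy

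$$\ell_e\le2/q\le2\alpha/\sqrt\kappa.$$

An inactive pair contributes at most $\kappa\ell_e^2\le1$ to the sum in (8). If no pair is active, the recorded point therefore has $g\le(4+64M)\tau$.

Otherwise (b) holds. Let $X$ be the set of $Z$ points recorded for the curve in (b). For an active pair $e$, their angles $\theta_e$ are at least $\Delta=2c\ell_e/Z$ apart, by (7). On $[-\pi,\pi]$, the function $1/(1+\kappa\sin^2(\theta-\beta))$ is at most 1, has at most five monotone pieces, and has integral $2\pi/\sqrt{1+\kappa}$. Its sum over these angles is thus at most $5+2\pi/(\Delta\sqrt\kappa)$. Consequently

$$\frac1Z\sum_{y\in X}\frac{\kappa\ell_e^2}{1+\kappa\sin^2(\theta_e-\beta_{ke})}\le5\sqrt\kappa\,\ell_e^2+\frac\pi c\sqrt\kappa\,\ell_e=O(\alpha).$$

By (8), the mean of $E_k/D_k$ over $X$ is $O(\alpha)$, uniformly in $k$. Lemma 4(ii) now gives

$$\min_Xg\le\sum_k\Big(\max_X\frac{U_k}{E_k}\Big)\cdot\frac1Z\sum_{y\in X}\frac{E_k}{D_k(y)}\le O(\alpha)\,\nu\tau=O(\alpha)\,g^*.$$

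By (3), the returned orientations satisfy $f(\phi)\le O(\alpha)F^*$.

*The running time.* A branching replaces a box by at most $T^{1/M}$ boxes, each with $1/T$ of its volume. So the sum of $\mathrm{vol}(B)^{1/M}$ over one level of a search never increases, and it starts at no more than 2.

Only active sides are cut, so every side stays above $1/(ZT_{\max})$. Each level therefore has at most $2ZT_{\max}$ boxes. Volumes at least halve from one level to the next, so there are $O(\log2Z)$ levels. Each box records $O(Z)$ points, and there are $O(\log2\kappa)$ values of $\tau$.

Computing $p^*$ and each $E_k$, testing emptiness, testing each of the finitely many possible covers in (a), and finding the recorded points are all instances of Fact 2. The formulas depend only on $m$, and the parameters have polynomial bit length.

At a recorded point, each $U_k/D_k$ is a nonnegative algebraic number of bounded degree and polynomial bit length. It can be recognized as zero or approximated to small relative error in polynomial time, which gives Step 4. The total time is $O(q^m(\kappa L)^{O(1)})$, and $q\le4\sqrt\kappa/\alpha$. ∎

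Taking $\alpha=\lfloor\sqrt\kappa\rfloor$ in Theorem 4 and combining it with Theorem 3 gives the threshold.

**Corollary 1.** *Call an exponent $a\ge0$ attainable if there is a constant $b$ such that, for every $m$, some algorithm for $m$-step SLAM has factor $O(\kappa^a)$ and running time $O((\kappa L)^b)$. Then $a=1/2$ is attainable. Under ETH, no $a<1/2$ is attainable.*

**Remark 3.** Algorithm 1 shows that the lower bound is sharp. Its constants come from quantifier elimination and Fact 3, and it is not proposed as a practical solver.

## 6 Examples

### 6.1 Four minima in one step

Let $m=1$ and $\kappa=9$. The two blocks with $w=1$ and $\beta=0,\pi/2$ have sixteen features and give

$$f(\phi)=\frac9{9+16\sin^2\phi}+\frac9{9+16\cos^2\phi}.$$

There are four minima of value $18/17$, at the odd multiples of $\pi/4$. They are separated by maxima of value $34/25$. In one step, the function (1) has at most one strict local minimum.

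### 6.2 The spherical approximation loses a factor $\Theta(\kappa)$

Wang et al. (2015) replace each $2\times2$ covariance $P$ by $\frac12(\operatorname{tr}P)I$. Each term of (2) is then between $(1+\kappa)/2\kappa$ and $(1+\kappa)/2$ times its replacement. Solving the spherical problem exactly therefore has factor at most $\kappa$.

This is sharp up to a factor 4, even if the positions are afterwards recomputed with the true covariances. Take $m=1$, one block with $\beta=0$ and $w=1$, and orientation odometry $\psi_1=0$ with a small weight $\omega_1>0$. After the replacement, the minimum cost of the block does not depend on $\phi_1$. The spherical problem thus selects $\phi_1=0$, where $f=1$. For small $\omega_1$, however,

$$F^*\le f(\pi/2)=\frac{4\kappa}{(\kappa+1)^2}+\frac{\omega_1\pi^2}4<\frac4\kappa.$$

### 6.3 No formula with a fixed number of terms is uniformly more accurate

For $m=1$ and $\omega=0$, formula (1) places $f$ in the span of $1$, $\cos\phi$ and $\sin\phi$. Suppose that a linear space $\mathcal V$ of functions contains, for each one-step block instance, a function $h$ with $f\le h\le\alpha f$. Then, without any complexity assumption,

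$$\dim\mathcal V\ge d:=\Big\lfloor\gamma\sqrt{3/\alpha}\Big\rfloor.$$

To see this, let $h_l\in\mathcal V$ approximate $K(\phi-\pi l/d)$ for $0\le l<d$. The matrix $(h_l(\pi j/d))_{l,j}$ has diagonal entries at least 1. Its off-diagonal entries are nonnegative, with row sums at most

$$\frac\alpha{\gamma^2}\sum_{j=1}^{d-1}\frac1{\sin^2(\pi j/d)}=\frac{\alpha(d^2-1)}{3\gamma^2}<1.$$

The matrix is therefore nonsingular, and the $h_l$ are independent.

A space of bounded dimension thus forces $\alpha=\Omega(\kappa)$. Algorithm 1 avoids this obstacle by returning to the features and building a new polynomial for each box.

## 7 Conclusions and Future Works

The dimensionality reduction of Wang et al. (2015) makes the nonconvex part of 2D SLAM independent of the number of features. In the worst case this property is lost for every condition number $\kappa>1$. There can be $\Theta(n^m)$ local minima, and under ETH exact solution needs an exponent linear in $m$. With an exponent independent of $m$, the optimum can still be approximated within $O(\sqrt\kappa)$, and under ETH this power of $\kappa$ cannot be lowered.

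The hard instances have residuals at least comparable to the observation ranges, so they say nothing against the success of solvers on low-noise data. It remains open to find a practical algorithm with factor $O(\sqrt\kappa)$, to close the constant gap between the exponents in Theorems 3 and 4, and to determine the threshold in 3D.
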